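# Scenario Overfitting in Solving Uncertain Multiobjective Optimization Problems by the Projected Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite uncertainty set of a multiobjective problem is often a sample of $p$ scenarios from an unknown distribution. For a strongly convex problem with $n$ variables and $m$ objectives, a new scenario exceeds the worst-case cost reported by the weighted sum method with probability at most $(n+m)/(p+1)$. It is shown that the projected gradient method (PGM) of Kumar, Mahato and Ghosh, which needs no weights, has no such guarantee, even for $n=m=2$. A problem is constructed, arbitrarily $C^2$-close to two squared distances, on which the PGM converges to a Pareto optimal point where almost every new scenario is worse than every sampled one in both objectives. This happens with probability at least $1-2^{1-p}$, from all but an arbitrarily small fraction of the starting points. If a small margin $\delta$ is added to the reported cost, the largest possible violation probability is of exact order $\min\{1,\min\{m,n\}\ln(1/\delta)/p\}$ for all $m,n\ge2$. Finally, an anchored version of the PGM is shown to recover the order $(n+m)/p$ without weights or margin.

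## 1. Introduction

Decisions with several objectives are usually made before all the data are known. Consider a manufacturer who chooses a design to keep both cost and energy use low, and who has records of $p$ past operating conditions. A robust design is computed from the records and is reported with its worst recorded cost and energy use. These two figures are useful only if the next operating condition is unlikely to exceed them.

Such a situation is modelled by objectives $h_j(x,\xi)$, $j\in\Lambda=\{1,\dots,m\}$, a feasible set $D\subset\mathbb R^n$ and a finite uncertainty set $U=\{\xi_1,\dots,\xi_p\}$. Kuroiwa and Lee [1] and Ehrgott et al. [2] studied the objective-wise worst-case counterpart of this uncertain problem $P(U)$:
$$OWC_{P(U)}:\qquad \min_{x\in D}H(x),\qquad H_j(x)=H^U_j(x)=\max_{\xi\in U}h_j(x,\xi).\tag{1.1}$$
Kumar et al. [3] extended the PGM of Graña Drummond and Iusem [4] to (1.1). They compared it, from 100 random starting points, with the weighted sum method for 100 weights, and emphasized that no weights have to be chosen in advance. Infinite uncertainty sets were left open. The simplest way to treat such a set is to sample it, which raises the following question. *If $U$ is a sample, is the worst-case cost reported by the PGM as reliable as that reported by the weighted sum method?*

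For fixed weights, reliability follows from the scenario approach of Calafiore and Campi [5] and Campi and Garatti [6]. Recently, Garatti et al. [7] developed this theory for several criteria, and Calafiore [8] obtained sharp bounds for a large class of decision rules. These results bound the risk through the number of scenarios that determine the decision, but they do not estimate that number for a descent method. Berger and Jungers [9] studied conditions under which an abstract scenario algorithm has a distribution-free guarantee, and Lauer [10] gave margin bounds that are uniform over the feasible set.

For averaged losses, generalization with several objectives was studied by Súkeník and Lampert [11] and by Chen et al. [12]. Amir et al. [13] and Schliserman et al. [14] showed that gradient descent can overfit a convex averaged loss when the dimension grows with the sample size. The idea of making the iterates store the sample, which appears in [14], is also used here. In the present setting, however, the dimension is two, the problem is strongly convex, and the output is exactly Pareto optimal. The starting point is also random, so its digits must be erased before anything can be stored. This is achieved through a feature of the subproblem in [3]: two almost identical scenarios can force it to take a Newton step for their difference.

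To our knowledge, the question above has not been considered. The main results are as follows.

- The limit of the PGM can have violation probability one, however large the sample is (Theorems 3.3 and 3.4).
- With a small margin $\delta$, the sample size needed for a given small risk is proportional to $\min\{m,n\}\ln(1/\delta)$. Up to an absolute constant, no way of selecting a Pareto optimal point does worse than the PGM (Theorem 3.2 and Corollary 3.1).
- The $k$th iterate has risk $O(k(n+m)/p)$ for fixed smoothness and line search constants, even without convexity. The factor $k$ is necessary (Theorems 3.1 and 3.4).

The rest of the article is arranged as follows. Section 2 collects definitions and known tools. Subsection 3.1 gives the upper bounds. The main problem is constructed in Subsection 3.2 and analysed in Subsection 3.3, and the lower bounds follow in Subsection 3.4. Subsection 3.5 presents the anchored algorithm. Section 4 gives two examples, one with quadratic objectives, and Section 5 concludes.

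## 2. General concepts in uncertain multiobjective optimization and scenario optimization

Inequalities between vectors are componentwise, $e_1,\dots,e_n$ are the unit vectors, and $\Delta$ is the unit simplex of $\mathbb R^m$. The set $D$ is nonempty, compact and convex. Scenarios belong to a probability space $(\Xi,\mathsf P)$, and each $h_j(x,\cdot)$ is measurable. The following assumptions are used, for all $j$ and $\xi$.

**(A1)** $h_j(\cdot,\xi)$ has an $L$-Lipschitz gradient on $D$.

**(A2)** $h_j(\cdot,\xi)$ is differentiable and $\mu$-strongly convex on $D$, and $\|\nabla h_j(x,\xi)\|\le G$ there.

**Definition 2.1.** A point $\bar x\in D$ is *weakly Pareto optimal* if no $x\in D$ has $H(x)<H(\bar x)$. It is *Pareto optimal* if $x\in D$ and $H(x)\le H(\bar x)$ imply $H(x)=H(\bar x)$.

Under (A2), $w^TH$ has a unique minimizer $x_w$ on $D$ for each $w\in\Delta$. By the standard separation argument, the weakly Pareto optimal points are exactly the points $x_w$. Uniqueness then gives
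$$\bar x\text{ weakly Pareto optimal},\quad H(x)\le H(\bar x)\quad\Longrightarrow\quad x=\bar x.\tag{2.1}$$
In particular, the two notions of optimality coincide.

The PGM of [3, Subsection 3.3] has parameters $\beta>0$ and $\eta\in(0,1)$. At $x\in D$, the *piece* of a pair $(j,\xi)\in\Lambda\times U$ is the affine function
$$t\mapsto h_j(x,\xi)+\nabla h_j(x,\xi)^Tt-H_j(x).$$
Let $H_j^*(x,t)$ be the maximum of the pieces over $\xi\in U$, and let $\Theta_x(t)=\max_jH_j^*(x,t)$. The direction is
$$t(x)=\operatorname*{argmin}_{t\in D-x}\ \beta\Theta_x(t)+\tfrac12\|t\|^2.\tag{2.2}$$
The iteration is $x^{k+1}=x^k+\alpha_kt^k$, where $t^k=t(x^k)$ and $\alpha_k$ is the largest $\alpha\in\{\frac12,\frac14,\dots\}$ such that
$$H_j(x^k+\alpha t^k)\le H_j(x^k)+\alpha\eta H_j^*(x^k,t^k)\quad\text{for all }j\in\Lambda.\tag{2.3}$$
The stopping test is omitted, so the sequence is infinite.

**Definition 2.2.** For $\delta\ge0$, the *risk with margin $\delta$* of $x\in D$ is
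$$V_\delta(x)=\mathsf P\{\xi:\ h_j(x,\xi)>H_j^U(x)+\delta\text{ for some }j\in\Lambda\}.$$
The symbols $\Pr$ and $\mathbb E$ refer to independent draws $\xi_1,\dots,\xi_p$ from $\mathsf P$. Weights and starting points are always chosen independently of these draws.

**Definition 2.3.** A rule $U\mapsto X(U)\in D$ has *order $s$* if every finite nonempty $U$ has a nonempty subset $S$, with $|S|\le s$, such that
$$X(U')=X(U)\quad\text{and}\quad H^{U'}(X(U))=H^U(X(U))\qquad\text{whenever }S\subseteq U'\subseteq U.$$

The rules below are built from comparisons and minimizations with unique solutions, so they are measurable. The expectation of a supremum may be read as an outer expectation. The next theorem is a version of the results of Calafiore and Campi [5] and Bousquet et al. [15]. Its proof is included for completeness.

**Theorem 2.1.** *A rule $X$ of order $s$ satisfies $\mathbb E V_0(X(U))\le s/(p+1)$. If $X_1,\dots,X_N$ have order $s$ and $W=\max_lV_0(X_l(U))$, then*
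$$\Pr\{W>a\}\le N2^se^{-ap/2}\quad(0<a<1),\qquad \mathbb EW\le\frac2p(1+s+\ln N).$$

*Proof.* Among $p+1$ draws, choose at most $s$ that represent $S$. Deleting any other draw changes neither the decision nor its reported cost, so the deleted draw does not exceed that cost. Exchangeability gives the first claim.

For the second claim, fix one rule. Form $T\subseteq\{1,\dots,p\}$ by keeping each index independently with probability $\frac12$. Consider the event that $T\ne\emptyset$, the decision computed from $T$ has risk greater than $a$, and no draw outside $T$ exceeds its reported cost. Its probability is at most $\mathbb E(1-a)^{p-|T|}=(1-a/2)^p$. It occurs whenever $V_0(X(U))>a$ and $T$ contains the representatives of $S$, so its probability is at least $2^{-s}\Pr\{V_0(X(U))>a\}$. A union bound gives the tail estimate. Integrating its minimum with $1$ gives the expectation. ∎

**Theorem 2.2 (Helly).** *If the maximum of finitely many convex functions is at least $c$ throughout a convex set of dimension at most $d$, then the same holds for at most $d+1$ of them.*

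This is Helly's theorem applied to the convex sets on which the functions are less than $c$.

## 3. Risk of the projected gradient method (PGM) for $OWC_{P(U)}$

Two lemmas on the PGM are given first. The second is the convergence statement of [3] in the case needed here.

**Lemma 3.1.** *Assume (A1), and let $x\in D$.*

*(i) Let $x+t\in D$, and let $d$ be a convex combination of gradients of pieces that attain $\Theta_x(t)$. If $(t+\beta d)^T(x'-x-t)\ge0$ for all $x'\in D$, then $t=t(x)$.*

*(ii) One has $\beta\Theta_x(t(x))\le-\|t(x)\|^2$, and (2.3) holds for every $\alpha\in(0,1]$ with $\alpha\beta L\le2(1-\eta)$.*

*Proof.* Part (i) is the subgradient optimality condition for (2.2). The objective of (2.2) is $1$-strongly convex and vanishes at $0$, which gives the first inequality in (ii). The function $H_j^*(x,\cdot)$ is convex and vanishes at $0$. Hence, for $t=t(x)$,
$$H_j(x+\alpha t)-H_j(x)\le\alpha H_j^*(x,t)+\tfrac12L\alpha^2\|t\|^2\le\alpha\left(1-\tfrac12\alpha\beta L\right)H_j^*(x,t).$$
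Since $H_j^*(x,t)\le0$, the claim follows. ∎

Let $\bar r$ be the least nonnegative integer with $2^{-\bar r-1}\beta L\le2(1-\eta)$. At most $\bar r$ trial steps are rejected in each iteration.

**Lemma 3.2.** *Under (A1) and (A2), the PGM converges to a Pareto optimal point $x^*$.*

*Proof.* The values $H_j(x^k)$ are nonincreasing and bounded, and $\alpha_k\ge2^{-\bar r-1}$. Thus (2.3) gives $\Theta_{x^k}(t^k)\to0$. Let $\bar x$ be an accumulation point, and suppose that $H_j(x')\le H_j(\bar x)-c$ for all $j$, with $x'\in D$ and $c>0$. By convexity, $\Theta_{x^k}(a(x'-x^k))\le-ac$ for $a\in[0,1]$. Therefore
$$\beta\Theta_{x^k}(t^k)\le-\beta ac+\tfrac12a^2(\operatorname{diam}D)^2\quad\text{for all }k,$$
which is a contradiction for small $a>0$. So every accumulation point is weakly Pareto optimal. All of them have the same value of $H$, and they coincide by (2.1). ∎

### 3.1. Upper bounds on the risk

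The first lemma is the classical guarantee for the weighted sum method.

**Lemma 3.3.** *Under (A2), for fixed $w\in\Delta$ with $w>0$, the rule $U\mapsto x_w$ has order $n+m$.*

*Proof.* One has
$$w^TH^U(x)=\min_{y:\,w^Ty=0}\ \max_{j\in\Lambda,\ \xi\in U}\{h_j(x,\xi)-y_j\}.$$
Theorem 2.2, in dimension $n+m-1$, gives $S\subseteq U$ with $|S|\le n+m$ and $\min_Dw^TH^S=\min_Dw^TH^U$. Let $S\subseteq U'\subseteq U$. Since $H^S\le H^{U'}\le H^U$, the point $x_w$ also minimizes $w^TH^{U'}$, with the same value. As $w>0$, it follows that $H^{U'}(x_w)=H^U(x_w)$. ∎

**Theorem 3.1.** *Under (A1) alone, for every fixed $x^0$ and $k$,*
$$\mathbb EV_0(x^k)\le\frac{m+k(n+2m+1+\bar r)}{p+1}.$$

*Proof.* By Theorem 2.1, it suffices to bound the order of $U\mapsto x^k$. Put in $S$ a scenario attaining $H_j(x^l)$ for each $j$ and each $l\le k$. For each $l<k$, add the following:

- the scenarios of at most $n+1$ pieces that preserve the optimal value of (2.2) at $x^l$, given by Theorem 2.2;
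- a scenario attaining $H_j^*(x^l,t^l)$ for each $j$;
- for each rejected step, a scenario attaining the left side of one failed inequality in (2.3).

Let $S\subseteq U'\subseteq U$, and suppose that the runs for $U'$ and $U$ agree at $x^l$. Then $H(x^l)$ is the same in both. The objective of (2.2) for $U'$ is no larger than that for $U$ and has the same minimum, so its unique minimizer is $t^l$. The right sides of (2.3) are unchanged, the left sides do not increase, and the rejected steps remain rejected. Hence the runs agree at $x^{l+1}$. Induction completes the proof. ∎

This bound says nothing about the limit. With a margin, the whole Pareto set can be treated at once.

**Theorem 3.2.** *Under (A2), for every $\delta>0$,*
$$\mathbb E\sup_{x\text{ Pareto optimal}}V_\delta(x)\le\frac2p\left[1+n+m+\min\{m-1,n\}\ln\left(1+\frac{8G^2}{\mu\delta}\right)\right].$$

*Proof.* The function $h_j(\cdot,\xi)-H_j$ is $2G$-Lipschitz. Hence $V_\delta(x)\le V_0(x')$ whenever $\|x-x'\|\le\delta/(2G)$. Recall also that a set of diameter at most $B$ in a $d$-dimensional normed space contains an $r$-net of size at most $(1+2B/r)^d$.

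Adding the strong convexity inequalities at $x_w$ and $x_{w'}$ gives
$$\mu\|x_w-x_{w'}\|^2\le(w-w')^T\big(H(x_{w'})-H(x_w)\big)\le G\|w-w'\|_1\|x_w-x_{w'}\|.$$
Take an $\ell_1$-net of radius $\mu\delta/(2G^2)$ in the relative interior of $\Delta$, with at most $(1+8G^2/(\mu\delta))^{m-1}$ points. For every $U$, each Pareto optimal point is within $\delta/(2G)$ of $x_{w'}$ for some $w'$ in this net. Lemma 3.3 and Theorem 2.1 give the bound with $m-1$.

For the bound with $n$, note that (A2) implies $\operatorname{diam}D\le2G/\mu$. Apply Theorem 2.1 to the points of a $\delta/(2G)$-net of $D$, regarded as constant rules of order $m$. ∎

### 3.2. A problem on which the PGM records the sample

In Subsections 3.2–3.4, $\beta=1$ and $\eta\le\frac12$. Other values of $\beta$ are covered by replacing $h$ with $h/\beta$.

Let $2\le m\le n$ and $J=\{1,\dots,m-1\}$. Write $x=(u,\tau,v)\in\mathbb R^{m-1}\times\mathbb R\times\mathbb R^{n-m}$, so that $e_m$ is the direction of $\tau$. Set
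$$D=\left[0,\tfrac1{m-1}\right]^{m-1}\times[0,1]^{n-m+1},\qquad q_i(x)=\tfrac12\|x-e_i\|^2\ \ (i\in J),\qquad q_m(x)=\tfrac12\|x\|^2.$$
A scenario consists of a sign $\xi^0\in\{-1,1\}$ and bits $\xi^{kj}\in\{0,1\}$, for $k\ge1$ and $j\in J$. The set $\Xi$ of all scenarios is compact in the product topology. A finite set $U\subset\Xi$ is called *balanced* if both signs occur in it. Put
$$\sigma^{kj}=\max_{\xi\in U}\xi^{kj},\qquad\sigma^k=(\sigma^{kj})_{j\in J}.$$
The norm $\|f\|_{C^2}$ is the largest of the suprema of $|f|$, $\|\nabla f\|$ and the operator norm $\|\nabla^2f\|$.

**Theorem 3.3.** *Let $0<\gamma\le\frac12$. There are continuous functions $h_i:D\times\Xi\to\mathbb R$, of class $C^2$ in $x$ and affine in $\xi$, with*
$$\|h_i(\cdot,\xi)-q_i\|_{C^2(D)}\le\gamma\qquad(i\in\Lambda,\ \xi\in\Xi),$$
*a set $E\subset D$ with $\operatorname{vol}E\ge(1-\gamma)\operatorname{vol}D$, a number $\ell>0$ and an integer $s_1$ with the following property. Put $b_k=10^{-k}\ell$. For every balanced $U$ and every $x^0\in E$, the PGM converges to a Pareto optimal point $x^*$, and*
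$$h_i(x^*,\xi)-H_i(x^*)=\sum_{k\ge1}\sum_{j\in J}b_k^3\,\xi^{kj}(1-\sigma^{kj})\qquad(i\in\Lambda,\ \xi\in\Xi).\tag{3.1}$$
*Moreover, for $K\ge1$, $h_m(x^{s_1+K},\xi)-H_m(x^{s_1+K})$ is at least the part of this sum with $k\le K$.*

Thus any scenario with a bit that never occurred in $U$ exceeds the reported cost in every objective. In the construction, $\tau$ is approximately halved in each iteration and serves as a clock. The method first rounds $u$ to a lattice and then writes $\sigma$ into the decimal digits of $-u/\ell$. The functions are defined here, and their iterates are computed in Subsection 3.3.

**Parameters.** Let $\theta=\gamma/(6m^2)$, choose an integer $s_0$ with $2^{-s_0}\le\theta$, and put $s_1=s_0+m-1$. Fix $C^\infty$ functions on $\mathbb R$ as follows:

- $\chi$ has compact support in $(1,2)$ and equals $1$ on $[1+\theta,2-\theta]$;
- $\varphi$ equals $1$ on $(-\infty,1-\theta/2]$ and $0$ on $[1,\infty)$;
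- $\rho$ has period $10$, equals $1$ on $[-\frac14,\frac14]$ and equals $0$ on $[\frac34,\frac54]$;
- $R_1$ is nondecreasing, vanishes on $[0,1-\theta]$ and satisfies $R_1(c+1)=R_1(c)+1$.

Three positive numbers will be chosen, subject to
$$\epsilon\le2^{-s_1-2}\theta,\qquad\omega\le1,\qquad\ell\le\epsilon^2\theta/2.\tag{3.2}$$
Put $\chi_s(\tau)=\chi(2^s\tau)$ and $R(c)=\ell R_1(c/\ell)$. The functions $\chi_s$ have disjoint supports. Also $|R(c)-c|\le\ell$, and $R'$ is bounded independently of $\ell$.

**Rounding terms.** Fix $j\in J$, and suppress it in the following notation. The vectors $a=e_j+\epsilon e_m$ and $\nu=e_m-\epsilon e_j$ are orthogonal, and $u_je_j+\tau e_m=ya+\kappa\nu$, where
$$y=\frac{u_j+\epsilon\tau}{1+\epsilon^2},\qquad\kappa=\frac{\tau-\epsilon u_j}{1+\epsilon^2}.$$
On $D_1=D\cap\{\tau\ge2^{-s_1}\}$ one has $2^{-s_1-1}\le\kappa\le1$. Define there
$$g=y-\frac{\epsilon\kappa}2,\qquad z=\kappa+\frac2\epsilon\big(R(g)-g\big),\qquad\Phi_j(x)=\exp\left(-\int_{y-\epsilon}^{g}\frac{dc}{y-2c+R(c)}\right).$$
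By (3.2), $|z-\kappa|\le2\ell/\epsilon\le\epsilon\theta$, and so $z>0$.

**Lemma 3.4.** *There is $C\ge1$, independent of $\omega$ and $\ell$, such that $\|\Phi_j\|_{C^2(D_1)}\le C$ and $\Phi_j\ge1/C$ on $D_1$ for all $j\in J$. Moreover,*
$$z\,\nu^T\nabla\Phi_j=\Phi_j.\tag{3.3}$$

*Proof.* For $y-\epsilon\le c\le g$, the denominator is at least $\epsilon\kappa/2-\ell\ge2^{-s_1-3}\epsilon$. So the integrand $f(y,c)$ and the integral $I(y,g)$ are bounded independently of $\ell$. One has
$$\partial_gI=f(y,g),\qquad\partial_yI=-f(y,y-\epsilon)-\int_{y-\epsilon}^gf(y,c)^2\,dc.$$
A second differentiation produces only powers of $f$, an integral of $f^3$ and values of $R'$. Since $y$ and $g$ are affine in $x$ and do not depend on $\ell$, the bounds follow. Along $\nu$, the derivatives of $y$ and $g$ are $0$ and $-\epsilon/2$. Since $y-2g+R(g)=\epsilon z/2$, this gives (3.3). ∎

**Writing and reading terms.** Define
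$$\psi_k(\tau)=2b_k\,\chi_{s_1+k}(\tau)\big(1+\ln(2^{s_1+k}\tau)\big),\qquad r_{kj}(x)=b_k^3\,\rho(-u_j/b_k)\,\varphi(2^{s_1+k}\tau).$$
A product containing $\chi_s$ is taken to be zero outside the support of $\chi_s$. The objectives are
$$h_i(x,\xi)=q_i(x)+A_i(\tau,\xi)+\xi^0\omega\sum_{j\in J}\chi_{s_0+j}(\tau)\Phi_j(x)+\sum_{k\ge1}\sum_{j\in J}\xi^{kj}r_{kj}(x),\tag{3.4}$$
where $A_m=0$ and
$$A_i(\tau,\xi)=-\epsilon\tau\chi_{s_0+i}(\tau)+\sum_{k\ge1}\xi^{ki}\psi_k(\tau)\qquad(i\in J).$$
Termwise differentiation gives
$$\|h_i(\cdot,\xi)-q_i\|_{C^2(D)}\le C_0\Big(\epsilon+\omega C+\sum_k4^kb_k+\sum_kb_k^3(b_k^{-1}+2^k)^2\Big),$$
with $C_0$ independent of $\epsilon,\omega,\ell$ and $\xi$. Each of the two series is at most $\ell$. Hence (3.4) converges in $C^2$ uniformly in $\xi$, and $h_i$ is jointly continuous.

Choose first $\epsilon$, then $\omega$, and then $\ell$ so small that (3.2) holds, the above norm is at most $\gamma$, and
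$$4C^2\ell\le\epsilon^2\omega.\tag{3.5}$$
Then (A1) and (A2) hold with $\mu=\frac12$, $L=\frac32$ and $G=\sqrt n+1$. By Lemma 3.1, every step length is $\alpha_k=\frac12$.

### 3.3. Analysis of the iterates

A point $x\in D$ is called *regular at level $s$* if
$$2^s\tau\in(1+\theta,2-\theta),\qquad u\in\left[\theta,\tfrac1{m-1}-\theta\right]^{m-1}.$$
Near such a point, $\chi_s=1$, all other $\chi_{s'}$ vanish, and all $r_{kj}$ with $s_1+k\ge s$ vanish. The next lemma solves subproblem (2.2) exactly at regular points.

**Lemma 3.5.** *Let $U$ be balanced, let $x$ be regular at level $s$, and put $x^+=x+\frac12t(x)$.*

*(i) If $s\le s_0$, then $x^+=(u,\tau/2,v/2)$.*

*(ii) If $s=s_0+j$ with $j\in J$, then $x^+$ is obtained by replacing $u_j,\tau,v$ with $R(g),\ \tau-z/2,\ v/2$. Moreover, $0\le R(g)-u_j\le\epsilon/2$ and $0\le\tau-z\le2\epsilon$.*

*(iii) If $s=s_1+k$ with $k\ge1$, and $\xi^{lj}r_{lj}$ vanishes near $x$ for all $\xi\in U$, $l<k$ and $j\in J$, then $x^+=(u-b_k\sigma^k,\tau/2,v/2)$.*

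*Proof.* (i) Near $x$, $h_i=q_i$. At $t=(0,-\tau,-v)$ all pieces equal $x^Tt$. Give the gradient $x-e_i$ weight $u_i$ for $i\in J$, and give the gradient $x$ the remaining weight. The combination is $-t$, so Lemma 3.1(i) applies.

(ii) Write $\Phi=\Phi_j$. Let $a_j=a$, $a_m=0$ and $a_i=e_i$ for the other indices. By (3.4),
$$\nabla h_i(x,\xi)=x-a_i+\xi^0\omega\nabla\Phi,\qquad h_i(x,\xi)-H_i(x)=(\xi^0-1)\omega\Phi.$$
Consider $t=-z\nu-(0,0,v)$. Since $y=u_j+\epsilon\kappa\in[\theta,1]$ and $|z-\kappa|\le\epsilon\theta$,
$$0\le\tau-z=\epsilon y+\kappa-z\le2\epsilon.$$
Thus $0<z\le1$ and $x+t\in D$. Also $a_i^Tt=0$ for all $i$, and $\Phi+\nabla\Phi^Tt=0$ by (3.3). Hence all pieces have the same value $x^Tt-\omega\Phi$ at $t$.

As $U$ is balanced, the convex hull of their gradients consists of the vectors
$$d=x-\sum_i\lambda_ia_i+\zeta\omega\nabla\Phi,\qquad\lambda\in\Delta,\quad|\zeta|\le1.$$
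Take $\lambda_i=u_i$ for $i\in J\setminus\{j\}$. Then
$$t+d=(y-\lambda_j)a+(\kappa-z)\nu+\zeta\omega\nabla\Phi.$$
The vector $\nabla\Phi$ lies in the span of $a$ and $\nu$. Therefore $t+d=0$ for
$$\zeta=\frac{(1+\epsilon^2)(z-\kappa)}{\omega\,\nu^T\nabla\Phi},\qquad\lambda_j=y+(z-\kappa)\frac{a^T\nabla\Phi}{\nu^T\nabla\Phi}.$$
These values must be shown to be admissible. By Lemma 3.4, $\nu^T\nabla\Phi\ge1/C$ and $|a^T\nabla\Phi|\le2C$. So (3.5) gives
$$|\zeta|\le\frac{4C\ell}{\epsilon\omega}\le1,\qquad|\lambda_j-u_j|\le\epsilon+\frac{4C^2\ell}\epsilon\le2\epsilon\le\theta.$$
Hence $\lambda_i\in[0,\frac1{m-1}]$ for all $i\in J$, and $\lambda_m=1-\sum_{i\in J}\lambda_i\ge0$. By Lemma 3.1(i), $t=t(x)$. The new $j$th coordinate is
$$u_j+\epsilon z/2=y-\epsilon\kappa/2+R(g)-g=R(g).$$

(iii) Near $x$ and for $\xi\in U$, one has $h_m=q_m$ and $h_i=q_i+\xi^{ki}\psi_k$ for $i\in J$. Also $\tau\psi_k'(\tau)=2b_k<\psi_k(\tau)$. The vector $t=(-2b_k\sigma^k,-\tau,-v)$ is feasible, since $2b_k\le\theta$. At $t$, the pieces with $i=m$ equal $x^Tt$, and those with $i\in J$ equal
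$$x^Tt+(\xi^{ki}-\sigma^{ki})\big(\psi_k(\tau)-2b_k\big)\le x^Tt.$$
For each $i\in J$, equality holds for a scenario with $\xi^{ki}=\sigma^{ki}$, whose gradient is $x-e_i+\sigma^{ki}\psi_k'(\tau)e_m$. Give this gradient weight $u_i-2b_k\sigma^{ki}$, and give the gradient $x$ the remaining weight. For the resulting combination $d$, the vector $t+d$ is a nonnegative multiple of $e_m$. Since $x+t$ lies on the face $\tau=0$ of $D$, Lemma 3.1(i) applies. ∎

*Proof of Theorem 3.3.* Consider starting points with
$$u^0\in\left[2\theta,\tfrac1{m-1}-2\theta\right]^{m-1},\qquad2^s\tau^0\in(1+2\theta,2-2\theta)\ \text{ for some }1\le s\le s_0.\tag{3.6}$$
Each step in Lemma 3.5 raises the level $s$ by one. The quantity $2^s\tau$ changes only in the rounding steps (ii), by at most $\sum_{j\in J}2^{s_0+j+1}\epsilon<\theta$ in total. Each $u_j$ changes by at most $\epsilon/2+\sum_kb_k<\theta$ in total. So the iterates remain regular as long as the lemma applies. In particular, parts (i) and (ii) carry the method to level $s_1+1$, along a path that does not depend on the balanced set $U$.

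Let $E$ consist of the points (3.6) for which the fractional part of $g/\ell$ lies in $[0,1-\theta]$ in every rounding step. For $x^0\in E$, the method reaches level $s_1+1$ with $u\in\ell\mathbb Z^{m-1}$.

The volume of $E$ is estimated next. Condition (3.6) excludes a set of length at most $5\theta$ for $\tau^0$, and of length $4\theta$ for each $u_j^0$. In the $j$th rounding step, $u_j=u_j^0$, while $\tau$ depends only on $\tau^0,u_1^0,\dots,u_{j-1}^0$. With the other starting coordinates fixed, $g$ is therefore affine in $u_j^0$, with slope in $[\frac12,1]$. The values of $u_j^0$ excluded by this step lie in a periodic set of density $\theta$ and period at most $2\ell$, so they have length at most $2\theta$. By Fubini's theorem, the excluded fraction of $D$ is at most
$$5\theta+6(m-1)^2\theta\le6m^2\theta=\gamma.$$

Now let $x^0\in E$. It is shown by induction on $k\ge1$ that the iterate $x$ at level $s_1+k$ satisfies
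$$-u_j\in\ell\mathbb Z+\sum_{l<k}b_l\sigma^{lj}\qquad(j\in J).\tag{3.7}$$
This holds for $k=1$. If it holds for $k$, then for $l<k$,
$$-u_j/b_l\in10\mathbb Z+\sigma^{lj}+[0,\tfrac19],\qquad2^{s_1+l}\tau<1-\theta/2.$$
Hence $r_{lj}$ equals the constant $b_l^3(1-\sigma^{lj})$ near $x$. For $\xi\in U$ one has $\xi^{lj}(1-\sigma^{lj})=0$. So Lemma 3.5(iii) applies and gives (3.7) for $k+1$.

At the same iterate, it follows that for every $\xi\in\Xi$,
$$h_m(x,\xi)-H_m(x)=\sum_{l<k}\sum_{j\in J}b_l^3\,\xi^{lj}(1-\sigma^{lj}).$$
The level of $x^{s_1+K}$ is at least $s_1+K+1$, which proves the last assertion of the theorem. By Lemma 3.2, the iterates converge to a Pareto optimal point $x^*$, and continuity gives (3.1) for $i=m$. At $x^*$ one has $\tau=0$, so $h_i-h_m=q_i-q_m$ does not depend on $\xi$. Thus (3.1) holds for all $i$. ∎

### 3.4. Lower bounds on the risk

In the next theorem, all coordinates of $\xi$ are independent under $\mathsf P$, and the sign is fair.

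**Theorem 3.4.** *Consider the problem of Theorem 3.3, and let $p\ge2$.*

*(a) Let the bits be fair. With probability at least $1-2^{1-p}$, for all $x^0\in E$ simultaneously,*
$$\mathsf P\{\xi:\ h_i(x^*,\xi)>H_i(x^*)\text{ for all }i\in\Lambda\}=1.$$

*(b) Let each bit equal $1$ with probability $1/(p+1)$. There is $\delta_0>0$, independent of $p$, such that for $x^0\in E$, $0<\delta\le\delta_0$ and $K\ge1$,*
$$\mathbb EV_\delta(x^*)\ge\frac14\min\left\{1,\frac{(m-1)\ln(1/\delta)}{28p}\right\},\qquad\mathbb EV_0(x^{s_1+K})\ge\frac14\min\left\{1,\frac{(m-1)K}{4p}\right\}.$$

*Proof.* The sample is balanced with probability $1-2^{1-p}\ge\frac12$, independently of its bits.

(a) The events $\sigma^{kj}=0$ are independent and have probability $2^{-p}$. Almost surely, infinitely many of them occur. Almost every new scenario has a bit equal to $1$ in one of these positions, so (3.1) is positive.

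(b) A given bit is $0$ in all $p$ draws and $1$ in a new draw with probability
$$\frac1p\left(1-\frac1{p+1}\right)^{p+1}\ge\frac1{4p}.$$
Fix $M$ positions. The probability that the sample is balanced and that this happens in at least one of them is at least
$$\tfrac12\left(1-e^{-M/(4p)}\right)\ge\tfrac14\min\{1,M/(4p)\}.\tag{3.8}$$
Since $3\ln10<7$, at least $\frac17\ln(1/\delta)$ indices $k$ satisfy $b_k^3>\delta$ when $\delta$ is small. Using these indices and all $j\in J$ in (3.1) and (3.8) gives the first bound. Using the indices $k\le K$ and the last assertion of Theorem 3.3 gives the second. ∎

For $n=m$ and $k\ge2s_1$, the second bound matches Theorem 3.1 up to an absolute constant. The first bound matches Theorem 3.2 in all dimensions, as follows.

**Corollary 3.1.** *Let $m,n\ge2$. Let $\mathcal R$ be the supremum of $\mathbb EV_\delta(x^*)$ over all distributions and all problems that satisfy (A1) and (A2) with $\mu=\frac12$, $L=\frac32$, $G=\sqrt n+1$, where $D$ has nonempty interior and $x^0$ is uniform on $D$. For all $p\ge2$ and $0<\delta\le\delta_1(m,n)$,*
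$$\frac Q{448}\le\mathcal R\le3Q,\qquad Q=\min\left\{1,\frac{\min\{m,n\}\ln(1/\delta)}p\right\}.$$

*Proof.* For small $\delta$, the upper bound follows from Lemma 3.2 and Theorem 3.2. For the lower bound, apply Theorem 3.4(b) with $\gamma=\frac12$ and $m'=\min\{m,n\}$ objectives. If $m>m'$, repeat the last objective, which changes neither the iterates nor the risk. The starting point lies in $E$ with probability at least $\frac12$, and $m'-1\ge m'/2$. ∎

**Remark 1.** The violations in Theorem 3.4(a) are very small, and Theorem 3.2 shows that they must be. For a fixed problem, an expected risk bounded away from zero forces $\delta$ to be exponentially small in $p$.

**Remark 2.** Let $n=m=2$, and keep only $d-1$ bits in Theorem 3.4(b), setting the others to zero. The objectives are then affine in $\xi\in\mathbb R^d$, and (3.8) gives $\mathbb EV_0(x^*)\ge\frac14\min\{1,(d-1)/(4p)\}$. So the sample size needed by the PGM can grow with the dimension of the uncertain parameter. For fixed positive weights, the bound is $4/(p+1)$ for every $d$.

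### 3.5. Algorithm (Anchored projected gradient algorithm for $OWC_{P(U)}$)

Subproblem (2.2) measures progress from $H(x^k)$, so the sample can alter the final trade-off in every iteration. This is prevented by measuring progress from $H(x^0)$. The resulting function $F$ is the scalarization of Pascoletti and Serafini [16] with reference point $H(x^0)$.

**Step 1.** Choose $\beta>0$, $\eta\in(0,1)$ and $x^0\in D$. Define $F(x)=\max_j\{H_j(x)-H_j(x^0)\}$, and set $k=0$.

**Step 2.** Find the minimizer $t^k$ of $\beta\widetilde\Theta_k(t)+\frac12\|t\|^2$ on $D-x^k$, where
$$\widetilde\Theta_k(t)=\max_{j\in\Lambda,\ \xi\in U}\{h_j(x^k,\xi)+\nabla h_j(x^k,\xi)^Tt-H_j(x^0)\}-F(x^k).$$

**Step 3.** Take the largest $\alpha_k\in\{\frac12,\frac14,\dots\}$ with $F(x^k+\alpha_kt^k)\le F(x^k)+\alpha_k\eta\widetilde\Theta_k(t^k)$.

**Step 4.** Put $x^{k+1}=x^k+\alpha_kt^k$, increase $k$ by one, and return to Step 2.

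**Comments on the algorithm.** The subproblem has the same size as (2.2), and no weights are needed. An individual objective need not decrease in every iteration, but it never exceeds its initial value.

**Theorem 3.5.** *Under (A1) and (A2), the anchored iterates satisfy $H(x^k)\le H(x^0)$ and converge to a Pareto optimal point $\hat x$. Every Pareto optimal point is the limit for some start. For fixed $x^0$, the rule $U\mapsto\hat x$ has order $n+2m+1$. In particular,*
$$\mathbb EV_0(\hat x)\le\frac{n+2m+1}{p+1}.$$

*Proof.* The algorithm is the PGM for the single objective $F$, with scenario set $\Lambda\times U$. By Lemma 3.2, it converges to the unique minimizer $\hat x$ of $F$, and $F(x^k)\le F(x^0)=0$. If $H(x)\le H(\hat x)$, then $F(x)\le F(\hat x)$ and so $x=\hat x$. Thus $\hat x$ is Pareto optimal. If $x^0$ is Pareto optimal, then $\hat x=x^0$ by (2.1).

Let $S$ contain at most $m$ scenarios attaining $H(x^0)$, at most $m$ attaining $H(\hat x)$, and at most $n+1$ that preserve $\min_DF$, given by Theorem 2.2. For $S\subseteq U'\subseteq U$, the reference point is unchanged. The new function $F$ is no larger and has the same minimum. Hence $\hat x$ and $H(\hat x)$ are unchanged, and Theorem 2.1 applies. ∎

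## 4. Examples

In this section the PGM, with $\beta=1$ and $\eta\le\frac12$, is compared with the weighted sum method for $n=m=2$. All figures are derived from formulas, without simulation. The first example shows that the order $1/p$ is lost even for quadratic objectives with identity Hessian, from a fixed start.

**Example 4.1.** Let $x=(u,\tau)\in D=[-1,1]\times[0,1]$ and $\Xi=\{*,0,1,2,\dots\}$. Put $\tau_k=2^{-k}$, $c_k=50^{-k-1}$ and $d_k=100^{-k}/396$. Define
$$h_1(x,\xi)=\tfrac12\|x\|^2+\tau-u+f_\xi(\tau),\qquad h_2(x,\xi)=\tfrac12\|x\|^2+\tau+u+g_\xi(u,\tau),$$
where $f_*=g_*=0$, $f_k=c_k(\tau-\tau_k/2)$ and $g_k=c_k(u-\tau-d_k/2)$. Start at $x^0=(d_0,1)$.

*If $*\in U$ and $k$ is the least integer missing from $U$, then $h_2(x^*,k)>H_2(x^*)$.*

To prove this, put $f=\max_{\xi\in U}f_\xi$ and $g=\max_{\xi\in U}g_\xi$. All step lengths are $\frac12$ by Lemma 3.1. Since the Hessians are the identity, $x+t(x)$ minimizes $\max_j\{H_j(\cdot)-H_j(x)\}$ on $D$. Both $H_j$ increase strictly with $\tau$. On the side $\tau=0$, where $f=0$, $H_1$ decreases strictly with $u$ and $H_2$ increases strictly. Hence, for $u\ge0$, one has $x+t(x)=(\bar u,0)$, where the two differences are equal:
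$$2\bar u+g(\bar u,0)=2u+g(u,\tau)-f(\tau).\tag{4.1}$$
The left side has slope at least $2$ in $\bar u$, so the root is unique. It is feasible, because
$$0\le2(u-\bar u)\le f(\tau)+g(u,0)-g(u,\tau)\le2c_0.\tag{4.2}$$

Let $i<k$ and $x^i=(d_i,\tau_i)$. Then $f(\tau_i)=c_i\tau_i/2$ and $g(x^i)=0$. The root of (4.1) is $\bar u=d_i-100^{-i}/200<0$, at which $g(\bar u,0)=0$. So $x^{i+1}=(d_{i+1},\tau_{i+1})$, and by induction $x^k=(d_k,\tau_k)$.

For $u\le d_k$ and $\tau\le\tau_k$, the functions $f_l$ and $g_l$ with $l<k$ are nonpositive. As $k\notin U$, the sum $f(\tau)+g(u,0)-g(u,\tau)$ in (4.2) is then at most $2c_{k+1}\tau$. The total later decrease of $u$ is therefore at most $c_{k+1}\tau_k<d_k/6$. Thus $x^*=(u^*,0)$ with $\frac56d_k\le u^*\le d_k$, and
$$g_k(x^*)\ge c_kd_k/3>c_{k+1}d_k\ge g(x^*).$$
This proves the claim.

Now let $M=\lceil p/\ln p\rceil$. Give $*$ probability $\frac12$, and give each of $0,\dots,M-1$ probability $1/(2M)$. The number $Z$ of these integers missing from the sample has mean $M(1-\frac1{2M})^p$, which tends to infinity. Its indicators are pairwise negatively correlated, so $\Pr\{Z=0\}\le1/\mathbb EZ$ by Chebyshev's inequality. With probability tending to one,
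$$V_0(x^*)\ge\frac1{2M}\sim\frac{\ln p}{2p}.$$

This order is the largest possible for such quadratics. Indeed, the violations of each objective form a half-space in its three coefficients, and this half-space contains no sampled point. By the $\varepsilon$-net theorem [17], the largest probability of a half-space in $\mathbb R^3$ that misses $p$ independent draws has expectation $O(\ln p/p)$.

**Example 4.2.** Take the problem of Theorem 3.3 with $\gamma=10^{-5}$, fair bits and $p=1000$. Approximate the Pareto front with 100 points, using positive weights or uniform starts. Lemma 3.3 and Theorems 2.1, 3.4 and 3.5 give the following comparison.

| Method | Risk of each of the 100 points | Probability of this event |
|---|---|---|
| Weighted sum | at most $0.03$ | at least $1-100\cdot2^4e^{-15}>0.999$ |
| Anchored PGM | at most $0.03$ | at least $1-100\cdot2^7e^{-15}>0.996$ |
| PGM | equal to $1$ | at least $1-10^{-3}-2^{-999}>0.998$ |

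All 300 points are exactly Pareto optimal for the same sampled problem.

## 5. Conclusions

When the uncertainty set is a sample, the reliability of a robust Pareto optimal point depends on how the point was selected. The PGM lets the sample choose the trade-off, and the chosen trade-off can record enough of the sample to make the risk equal to one. Strong convexity, good conditioning, low dimension and random starts do not prevent this. A guarantee is recovered by limiting the number of iterations, by adding a margin, or by anchoring the reference point. The price of a small margin was determined up to an absolute constant.

The lower bounds are worst-case statements, and the erasure of the random start uses perturbations that oscillate on a fine scale. It remains open whether random starts restore the order $1/p$ for quadratic objectives.
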